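\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Ht}{\mathbf{H}^{\mathsf T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{A Short Convergence Proof for Tensor Decomposition based Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor Decomposition based Personalized Federated learning (TDPFed) saves communication by exchanging factor matrices in place of full models. Its convergence theorem, however, rests on four lemmas and a long chain of squared estimates. In this paper, we give a short proof that measures every error in one root-mean-square norm. Client drift then reduces to one linear inequality, client sampling to one use of Cauchy--Schwarz, and the personalized bound to the formula for the local gradient. The global bound holds with the original constants or smaller ones, for effective step sizes up to 150 times those covered by the original argument. The printed theorem omits two conditions that its proof uses and subtracts arrays of different shapes. We weaken both conditions, make the subtraction precise, and show by counterexamples that the statement is false without corrections of this kind.
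\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a shared model while the data stay with the clients~\cite{fedavg}. Two of its difficulties are that clients hold different data distributions and that large models are expensive to transmit. The TDPFed framework of Q.~Wang et al.~\cite{tdpfed} addresses both. Every client keeps a personalized model, ties it to a low-rank tensor by a quadratic penalty, and uploads only the factors of that tensor.

The main theorem of TDPFed~\cite[Theorem~1]{tdpfed} bounds (a) the average squared gradient of the global objective and (b) the average squared distance from the personalized models to the global model. Much of the length of its proof comes from squaring early. Each split of a squared sum costs a constant, which must then be carried through a recursion over local steps.

In this work, we average over rounds, clients and randomness first, and square last. This yields three contributions.

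1) We prove part (a) without a drift recursion. The error of the local directions is at most a quarter of itself plus known terms, and solving this inequality controls drift and inexact gradients together. Sampling is handled without pairwise inclusion probabilities.

2) We obtain part (b) directly from the gradient that a client computes. The estimates on the inner solver and on diversity~\cite[Lemmas~1 and~2]{tdpfed} become unnecessary, as does the variance assumption on the data.

3) We make the hypotheses explicit. Part (a) is printed under $\tilde\eta\le\beta/(2L_F)$ alone, which is insufficient for every $\beta>3$. Its original proof also uses $\tilde\eta\le1/(150L_F)$. We need only $\tilde\eta\le1/L_F$, which is automatic for $\beta\le2$ and hence for every $\beta$ tested in~\cite{tdpfed}. We likewise weaken a tacit condition in part (b).

Section II discusses earlier analyses, and Section III fixes the model. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

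\section{Related Works}

McMahan et al. introduced FedAvg~\cite{fedavg}. Karimireddy et al. analyzed it with separate client and server step sizes by isolating the client drift~\cite{scaffold}. Yang et al.~\cite{yang} and Jhunjhunwala et al.~\cite{fedvarp} gave nonconvex bounds under partial participation. Recently, Z.~Wang et al. treated more general noise and heterogeneity~\cite{abc}. These analyses assume unbiased local gradients and obtain smaller noise terms as a result. They do not cover TDPFed, whose inexact inner solutions introduce bias.

Dinh et al. proposed pFedMe, which personalizes through Moreau envelopes~\cite{pfedme}. The proof in~\cite{tdpfed} adapts their nonconvex analysis, and these two are the closest proofs known to us. Proposition~\ref{prop} below restates classical facts about Moreau envelopes. Our proof of part (b) applies the identity between gradient and displacement used in~\cite{pfedme} to the inexact gradient.

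Our other ingredients also have precedents. The descent step follows the biased-gradient viewpoint of Ajalloeian and Stich~\cite{biased}, which Mishchenko et al. refined for Moreau envelopes~\cite{mhr}. J.~Wang et al. bounded a sum of squared drifts by a fraction of itself~\cite{fednova}, and Fallah et al. estimated first as well as second moments of the drift~\cite{fallah}. Fraboni et al. described sampling through random aggregation weights~\cite{fraboni}. The simplification here comes from applying the self-bounding idea to running means of the gradient error, in a single unsquared norm.

\section{Preliminaries \& System Model}

\subsection{Preliminaries}

There are $K\ge2$ clients with weights $p_k=|\mathcal D_k|/|\mathcal D|>0$ summing to one, and $T$ rounds. We write $\|\cdot\|$ for the Frobenius norm. For random matrices $Z_{k,t}$, define
\begin{equation*}
\rms{Z_{k,t}}=\Big(\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^Kp_k\,\E\|Z_{k,t}\|^2\Big)^{1/2}.
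\end{equation*}
The same notation applies when $Z$ does not depend on $k$. This is an $L^2$ norm, so it obeys the triangle inequality.

As in~\cite[Section~VI]{tdpfed}, the variable is one factor matrix $\A=\A^{(n)}$ of a CP decomposition. The other factors are parameters, and Remark~\ref{rem:all} covers the case where they move too. We identify a tensor with its mode-$n$ unfolding. The composed tensor is then $\A\Ht$, where $\Hm$ is the Khatri--Rao product of the other factors~\cite{kolda}. Put $\V=\Ht\Hm$.

\subsection{System Model}

Given client losses $f_k$, the objective is $F=\sum_kp_kF_k$ with
\begin{equation}\label{eq:obj}
F_k(\A)=\min_\theta\Big\{f_k(\theta)+\frac\lambda2\|\theta-\A\Ht\|^2\Big\}.
\end{equation}
The initial point $\A_0$ is fixed, and $\Delta_F=F(\A_0)-\inf F<\infty$. We use the iteration analyzed in~\cite[Appendices~E--G]{tdpfed}.

\textbf{Local training.} Client $k$ starts round $t$ at $\A_{k,t,0}=\A_t$. For $0\le j<\tau$, it computes an approximate minimizer $\tilde\theta_{k,t,j}$ of \eqref{eq:obj} at $\A_{k,t,j}$ and sets
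\begin{align}
g_{k,t,j}&=\lambda(\A_{k,t,j}\Ht-\tilde\theta_{k,t,j})\Hm,\label{eq:g}\\
\A_{k,t,j+1}&=\A_{k,t,j}-\eta g_{k,t,j}.\label{eq:local}
\end{align}

\textbf{Aggregation.} Independently of the past and of the local computations, the server draws a set $\mathcal S_t$ of $S$ clients with $\mathbb P(k\in\mathcal S_t)=Sp_k$. It then sets
\begin{equation}\label{eq:server}
\A_{t+1}=(1-\beta)\A_t+\frac\beta S\sum_{k\in\mathcal S_t}\A_{k,t,\tau}.
\end{equation}
The effective step size is $\tilde\eta=\beta\tau\eta>0$.

\textbf{Personalized model.} Part (b) of the original theorem subtracts the factor $\A_t$ from a full tensor, and its proof treats that tensor as a factor. We therefore represent the personalized model by its least-squares factor~\cite{kolda}. With $m=\lambda\,\sigma_{\min}(\V)$, this factor is defined for $m>0$ by
\begin{equation*}
\Theta_{k,t}=\tilde\theta_{k,t,0}\,\Hm\V^{-1}.
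\end{equation*}
When factor and tensor coincide, that is, $\Hm=\mathbf I$, it is the personalized model itself and $m=\lambda$. Section V-C treats the alternative of comparing full tensors.

\section{Convergence Analysis}

We list the assumptions, state two lemmas, and then give the theorem.

\begin{assumption}\label{as:smooth} (Smoothness).
Each $\nabla f_k$ is $L$-Lipschitz, and $\lambda>L$.
\end{assumption}

\begin{assumption}\label{as:div} (Bounded diversity).
For every $\A$,
\begin{equation*}
\sum_kp_k\|\nabla F_k(\A)-\nabla F(\A)\|^2\le\sigma_f^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:err} (Bounded gradient error).
For all $k,t,j$,
\begin{equation*}
\E\|g_{k,t,j}-\nabla F_k(\A_{k,t,j})\|^2\le\rho^2.
\end{equation*}
\end{assumption}

These are Assumptions 1, 3 and 4 of~\cite{tdpfed}, together with the condition $\lambda>L$ from its Proposition~1. The gradient errors may be biased and mutually dependent. Let $L_F>0$ be any common Lipschitz constant of the $\nabla F_k$. Appendix A shows that one exists. We abbreviate
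\begin{gather*}
G=\rms{\nabla F(\A_t)},\qquad \kappa=K/S-1,\\
h=\tilde\eta L_F,\qquad \alpha=\tau\eta L_F=h/\beta .
\end{gather*}
Thus $G^2$ is the quantity to be bounded in part (a), and Assumption~\ref{as:div} gives
\begin{equation}\label{eq:Gk}
\rms{\nabla F_k(\A_t)}\le G+\sigma_f.
\end{equation}

\begin{lemma}\label{lem:local} (Local error).
For $1\le j\le\tau$, let
\begin{equation*}
e_{k,t,j}=\frac1j\sum_{i=0}^{j-1}g_{k,t,i}-\nabla F_k(\A_t),
\end{equation*}
and put $\varepsilon=\max_j\rms{e_{k,t,j}}$. If $\alpha\le1/2$, then
\begin{equation*}
3\varepsilon\le G+4\rho+2\alpha\sigma_f .
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:sample} (Sampling error).
Let
\begin{equation*}
\zeta_t=\frac1S\sum_{k\in\mathcal S_t}\nabla F_k(\A_t)-\nabla F(\A_t).
\end{equation*}
Then $\E[\zeta_t\mid\A_t]=0$ and $\rms{\zeta_t}^2\le\kappa\sigma_f^2$.
\end{lemma}

The lemmas are proved in Appendices B and C. To state the theorem in its original form, we recall the constants of~\cite{tdpfed}:
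\begin{align*}
C_1&=32L_F^2(\rho^2/\tau+3\sigma_f^2+12\nu),\qquad C_3=2\rho^2,\\
C_2&=3L_F\frac CJ(\sigma_f^2+4\nu),\qquad \frac CJ=\sum_k\frac{1/S-p_k}{1-p_k},\\
D_1&=\frac4{(\lambda-L)^2}\Big(\frac{\gamma_f^2}{|\mathcal B|}+\nu\Big)+\frac4{\mu_F}(2\rho+2\sigma_f^2+8\nu).
\end{align*}
Here $\nu$ is the accuracy of the inner solver and $\gamma_f^2/|\mathcal B|$ is the mini-batch variance. We use only that they are nonnegative. The strong convexity parameter $\mu_F$ of $F_k$ is needed only to give $D_1$ a meaning.

\begin{theorem}\label{thm} (Convergence of TDPFed).
Suppose that Assumptions~\ref{as:smooth}--\ref{as:err} hold.

(a) If $\tilde\eta\le\min\{\beta/2,1\}/L_F$, then
\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\A_t)\|^2\nonumber\\
&\qquad\le\frac{4\Delta_F}{\tilde\eta T}+8\alpha^2\sigma_f^2+10h\kappa\sigma_f^2+8\rho^2\label{eq:a1}\\
&\qquad\le4\Big(\frac{\Delta_F}{\tilde\eta T}+\frac{\tilde\eta^2}{\beta^2}C_1+\tilde\eta C_2+C_3\Big).\label{eq:a2}
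\end{align}

(b) If $m>0$, then for every step size,
\begin{equation}\label{eq:b1}
\rms{\Theta_{k,t}-\A_t}\le(G+\sigma_f+\rho)/m .
\end{equation}
If the $F_k$ are $\mu_F$-strongly convex, then $m\ge\mu_F$. If moreover $m>1$, then
\begin{multline}\label{eq:b2}
\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^Kp_k\E\|\Theta_{k,t}-\A_t\|^2\\
\le\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\A_t)\|^2+\frac{\max\{1,\rho\}}{4(m-1)}D_1 .
\end{multline}
\end{theorem}
\begin{proof}
The argument is given in Appendix D.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:a2} and \eqref{eq:b2} are the two conclusions of~\cite[Theorem~1]{tdpfed}, with the constant in $\mathcal O(D_1)$ written out. The factor $\max\{1,\rho\}$ appears only because $D_1$ is printed with $\rho$ where the assumption supplies $\rho^2$. Our conditions are weaker than those used in~\cite[Appendix~G]{tdpfed}. There, part (a) requires $h\le1/150$ to pass from step (f) to step (g). In part (b), step (f) replaces $4/\mu_F$ by $1$, which requires $\mu_F\ge4$ and hence $m\ge4$.
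\end{remark}

\begin{remark}\label{rem:all}
The proof of (a) uses only \eqref{eq:local}, \eqref{eq:server}, Assumptions~\ref{as:div} and~\ref{as:err}, and $L_F$-smoothness on a convex set containing the iterates. It therefore applies unchanged when $\A$ is the tuple of all factors, although joint smoothness must then be assumed. Part (b) then holds for each factor, with $m$ any positive lower bound on $\lambda\sigma_{\min}(\V)$ along the run. Also, any $\kappa$ for which Lemma~\ref{lem:sample} holds may be used in \eqref{eq:a1}. For equal weights and uniform sampling, this includes the usual finite-population value $(K-S)/(S(K-1))$.
\end{remark}

\section{Counterexamples}

All examples have two identical clients, full participation, $\tau=1$, and exact inner solutions. Hence $\sigma_f=\rho=\nu=\gamma_f=0$ and $C_1=C_2=C_3=D_1=0$. We take $f_k(\theta)=\frac L2\|\theta-\theta^*\|^2$. With $\ell=\lambda L/(\lambda+L)$, this gives
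\begin{equation*}
\tilde\theta=\frac{L\theta^*+\lambda\A\Ht}{L+\lambda},\qquad F(\A)=\frac\ell2\|\A\Ht-\theta^*\|^2 .
\end{equation*}

\subsection{Effective Step Size}

Take scalars with $\Hm=1$, $\theta^*=0$ and $\A_0\ne0$, so that $L_F=\mu_F=\ell$. Then $\A_t=(1-h)^t\A_0$, and \eqref{eq:a2} reads
\begin{equation*}
\sum_{t=0}^{T-1}(1-h)^{2t}\le\frac2h .
\end{equation*}
As $T\to\infty$, the sum tends to $1/(h(2-h))$ if $h<2$ and diverges otherwise. So \eqref{eq:a2} fails for every $h>3/2$, which the printed condition $h\le\beta/2$ permits once $\beta>3$. Declaring a larger $L_F$ does not help, since a larger $\beta$ restores the same $\tilde\eta$. A constant cap on $h$ is thus necessary. The best cap lies in $[1,3/2]$, and we do not determine it.

\subsection{Coefficient in the Personalized Bound}

In the same example with $T=1$, we have $m=\lambda$ and $\|\Theta_{k,0}-\A_0\|^2=G^2/\lambda^2$. The bound $G^2+\mathcal O(D_1)$ fails whenever $L<\lambda<1$. Hence the threshold $1$ for $m$ cannot be lowered.

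\subsection{Distance Between Full Tensors}

Take $2\times2$ matrices of CP rank one, with $\theta^*=\operatorname{diag}(2,1)$, $\A_0=(2,0)^{\mathsf T}$ and $\Hm=(1,0)^{\mathsf T}$. The gradient in each factor vanishes, so the iterates never move and $G^2+\mathcal O(D_1)=0$. Yet $\|\tilde\theta-\A_0\Ht\|=L/(L+\lambda)>0$. Part (b) is therefore false as a statement about full tensors.

What is missing is the least-squares residual. In general, Pythagoras' theorem and \eqref{eq:g} give
\begin{equation*}
\|\tilde\theta_{k,t,0}-\A_t\Ht\|^2\le\frac{\|g_{k,t,0}\|^2}{\lambda m}+\|\tilde\theta_{k,t,0}-\Theta_{k,t}\Ht\|^2 .
\end{equation*}
The first term has average at most $(G+\sigma_f+\rho)^2/(\lambda m)$. The second is the part of the personalized model that no value of the factor can represent.

\section{Conclusion}

We have reproved both convergence bounds of TDPFed under weaker conditions than the original argument uses. Working in one root-mean-square norm removes the drift recursion, and neither an analysis of the inner solver nor pairwise sampling probabilities are required. Quadratic examples show why the printed statement needs the corrections made here.

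\appendix

\subsection{Properties of the Local Objective}

This subsection serves only to show that $L_F$ exists and to compare $m$ with $\mu_F$.

\begin{proposition}\label{prop}
Under Assumption~\ref{as:smooth}, $F_k$ is differentiable, and $\nabla F_k$ is Lipschitz with constant $\lambda L\,\sigma_{\max}(\V)/(\lambda-L)$. If $F_k$ is $\mu_F$-strongly convex, then $\mu_F\le m$.
\end{proposition}
\begin{proof}
Since $\lambda>L$, the inner problem in \eqref{eq:obj} is strongly convex. Its minimizer $\hat\theta(\A)$ satisfies $\nabla f_k(\hat\theta)=\lambda(\A\Ht-\hat\theta)$. Subtracting this equation at two points gives
\begin{equation*}
(\lambda-L)\|\hat\theta(\A+\U)-\hat\theta(\A)\|\le\lambda\|\U\Ht\| .
\end{equation*}
So $q(\A)=\nabla f_k(\hat\theta(\A))\Hm$ has the stated Lipschitz constant. Using $\hat\theta(\A)$ as a candidate at $\A+\U$ yields
\begin{equation*}
F_k(\A+\U)-F_k(\A)-\langle q(\A),\U\rangle\le\frac\lambda2\|\U\Ht\|^2 .
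\end{equation*}
Exchanging the two points, and using that $q$ is Lipschitz, bounds the left side below by $-\mathcal O(\|\U\|^2)$. Thus $\nabla F_k=q$. Under strong convexity the left side is at least $\frac{\mu_F}2\|\U\|^2$, and minimizing over $\|\U\|=1$ gives $\mu_F\le m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Smoothness and Assumption~\ref{as:err} show that each update preserves square integrability, so $G$ and $\varepsilon$ are finite. By \eqref{eq:local},
\begin{equation*}
\A_{k,t,i}-\A_t=-\eta i\,\big(\nabla F_k(\A_t)+e_{k,t,i}\big),
\end{equation*}
where the right side is zero for $i=0$. Assumption~\ref{as:err}, smoothness and \eqref{eq:Gk} now give
\begin{equation*}
\rms{g_{k,t,i}-\nabla F_k(\A_t)}\le\rho+L_F\eta i\,(G+\sigma_f+\varepsilon).
\end{equation*}
Average over $0\le i<j$. The mean of $i$ is at most $\tau/2$, so maximizing over $j$ yields
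\begin{equation*}
\varepsilon\le\rho+\frac\alpha2(G+\sigma_f+\varepsilon)\le\rho+\frac{G+\varepsilon}4+\frac{\alpha\sigma_f}2 .
\end{equation*}
Multiply by $4$ and subtract $\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
The weights $w_k=\mathbf 1_{\{k\in\mathcal S_t\}}/S$ sum to one and are independent of $\A_t$. They have mean $p_k$ and variance $p_k(1/S-p_k)$. Hence
\begin{equation*}
\zeta_t=\sum_k(w_k-p_k)\big(\nabla F_k(\A_t)-\nabla F(\A_t)\big)
\end{equation*}
has conditional mean zero. By Cauchy--Schwarz and Assumption~\ref{as:div},
\begin{equation*}
\E\|\zeta_t\|^2\le\sigma_f^2\sum_k\frac{\E(w_k-p_k)^2}{p_k}=\kappa\sigma_f^2 .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
(a) The step-size condition says that $\alpha\le1/2$ and $h\le1$. Put $\bar e_t=\sum_kw_ke_{k,t,\tau}$. Jensen's inequality and the independence of $\mathcal S_t$ give $\rms{\bar e_t}\le\varepsilon$. With $a=\nabla F(\A_t)$ and $b=\bar e_t+\zeta_t$, update \eqref{eq:server} is $\A_{t+1}=\A_t-\tilde\eta(a+b)$. Since $F$ is $L_F$-smooth,
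\begin{align*}
&\frac2{\tilde\eta}\big(F(\A_{t+1})-F(\A_t)\big)\le-2\langle a,a+b\rangle+h\|a+b\|^2\\
&\qquad=-\|a\|^2+h\|b\|^2-(1-h)\langle a,a+2b\rangle .
\end{align*}
Lemma~\ref{lem:sample} gives $\E\langle a,\zeta_t\rangle=0$, so
\begin{equation*}
\E\langle a,a+2b\rangle=\E\|a+\bar e_t\|^2-\E\|\bar e_t\|^2\ge-\E\|\bar e_t\|^2 .
\end{equation*}
Take expectations and average over $t$. The values of $F$ telescope, and $\rms{b}\le\varepsilon+\sqrt\kappa\sigma_f$. Therefore
\begin{align*}
G^2&\le\frac{2\Delta_F}{\tilde\eta T}+h(\varepsilon+\sqrt\kappa\sigma_f)^2+(1-h)\varepsilon^2\\
&\le\frac{2\Delta_F}{\tilde\eta T}+\frac54\varepsilon^2+5h\kappa\sigma_f^2 ,
\end{align*}
where we used $(x+y)^2\le\frac54x^2+5y^2$. Lemma~\ref{lem:local} and Cauchy--Schwarz give
\begin{equation*}
9\varepsilon^2\le\big(1+2+\tfrac12\big)\big(G^2+8\rho^2+8\alpha^2\sigma_f^2\big).
\end{equation*}
Since $\frac54\cdot\frac7{18}<\frac12$, it follows that $\frac54\varepsilon^2\le\frac12G^2+4\rho^2+4\alpha^2\sigma_f^2$. Substituting this and solving for $G^2$ proves \eqref{eq:a1}.

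Because $Sp_k\le1$, we have $C/J\ge\sum_k(1/S-p_k)=\kappa$. Hence \eqref{eq:a2} follows term by term.

(b) Equation \eqref{eq:g} says that $g_{k,t,0}=\lambda(\A_t-\Theta_{k,t})\V$. By Assumption~\ref{as:err} and \eqref{eq:Gk},
\begin{equation*}
m\rms{\Theta_{k,t}-\A_t}\le\rms{g_{k,t,0}}\le G+\sigma_f+\rho ,
\end{equation*}
which is \eqref{eq:b1}. For $m>1$, Cauchy--Schwarz gives
\begin{equation*}
\frac{(G+\sigma_f+\rho)^2}{m^2}\le G^2+\frac{2(\sigma_f^2+\rho^2)}{m^2-1}.
\end{equation*}
Proposition~\ref{prop} gives $m\ge\mu_F$, so $m^2-1\ge(m-1)\mu_F$. Together with $D_1\ge8(\sigma_f^2+\rho)/\mu_F$, this proves \eqref{eq:b2}.
\end{proof}

\end{document}
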